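\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\alg}{\textsc{anneal-SMC}}
\newcommand{\stalg}{\textsc{st-anneal-SMC}}

\title{Optimal Approximation in Quadratically Many Iterations:\\
Evolutionary Algorithms for Submodular Maximization with Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an evolutionary algorithm, \alg{}, for maximizing a monotone submodular function under a cost constraint (SMC). On $n$ elements it reaches the optimal approximation ratio $1-1/e$ after $\Oh(n^2)$ iterations in expectation, and after $\Oh(n^2\log n)$ iterations with probability $1-1/n$. Each iteration makes at most two oracle calls. The ratio is in fact $1-1/e+\Omega(1/K_\beta)$, where $K_\beta$ is the largest cardinality of a feasible set. Zhu, Basu and Pavan obtained ratio $1/2$ in $\Oh(n^2K_\beta)$ iterations. The best published ratio for an evolutionary algorithm is $0.6174$, with an iteration bound that depends on the size of a Pareto population. A variant with biased selection, \stalg{}, keeps our guarantee and needs only $\Oh(n)$ expected iterations to reach ratio $1-(1+\nu)/e$, where $\nu$ is the largest singleton value divided by the optimum.
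\end{abstract}

\section{Introduction}
A set function $f$ on a ground set $V$ is submodular when the gain from inserting an element never grows as the receiving set grows, and it is monotone when no such gain is negative. Coverage, influence spread and entropy are standard examples.

In submodular maximization with cost constraints (SMC), each of the $n$ elements has a cost, and the task is to maximize a monotone submodular $f$ over the sets of total cost at most $\beta$. No constant ratio above $1-1/e$ is attainable with polynomially many oracle calls \cite{NW78,V13}. Sviridenko \cite{S04} attained $1-1/e$ with $\Oh(n^5)$ calls by running the greedy algorithm from every triple. Pairs were later shown to suffice \cite{FNS23,KSS21}, and Feldman, Nutov and Shoham \cite{FNS23} obtained $0.6174$ from singletons. Recently Jiang et al.\ \cite{JCZYC26} reached $1-1/e$ with a deterministic greedy algorithm that makes $\Oh(n^2)$ calls.

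Evolutionary algorithms instead improve a population of sets by random mutation and selection, and can be stopped at any time. Their guarantees for SMC have been weaker. The algorithms POMC \cite{QSYT17} and EAMC \cite{BFQY20} were shown to achieve $\frac12(1-1/e)$. Zhu, Basu and Pavan \cite{ZBP24} achieved $1/2$ with \textsc{evo-SMC} in $\Oh(n^2K_\beta)$ iterations, and saved a factor $n$ with the biased variant \textsc{st-evo-SMC}. Liu and Qian \cite{LQ25} then proved the ratio $1/2$ for POMC and introduced EPOL, which achieves $0.6174$. The iteration bounds of POMC and EPOL grow with the size of the Pareto population, which need not be polynomial in $n$. This raises the question of whether an evolutionary algorithm can reach the optimal ratio as fast as the best greedy method.

\subsection{Our Contributions}
We answer this question affirmatively. The algorithm \alg{} achieves ratio $1-1/e+\Omega(1/K_\beta)$ in $\Oh(n^2)$ expected iterations, for arbitrary real values and costs (Theorem~\ref{th:main}). Compared with \textsc{evo-SMC}, the ratio becomes optimal and the factor $K_\beta$ disappears from the iteration bound. Compared with \cite{JCZYC26}, we make the same order of oracle calls and guarantee a slightly larger ratio, but we use randomness.

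The variant \stalg{} also gives an early guarantee (Theorem~\ref{th:st}). After $\Oh(n)$ expected iterations its ratio is $1-(1+\nu)/e$, where $\nu$ is the largest singleton value divided by the optimum. For $\nu<0.359$ this beats the ratio of \textsc{st-evo-SMC} with a factor $K_\beta$ fewer iterations. The iteration bound does not grow as $\nu\to0$. Table~\ref{tab} summarizes the comparison.

The proofs rest on two ideas. First, each individual faces a price per unit of cost that falls with its age. Random mutation is slow to find the optimal elements that are worth their price, but whenever it finds one it earns a surplus. We show that the surplus pays for the delay, up to a small fraction of the value of one element. Second, an offspring that exceeds the budget is repaired by deleting a stretch of earlier insertions that contributed little. If no such stretch exists, then the parent was built in large steps, and large steps make more progress than the usual continuous analysis credits them with.

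Our results are asymptotic. The constants in the proofs are explicit but far too large for practical use, and we report no experiments.

\begin{table}[t]
\centering
\caption{Guarantees for SMC with constant success probability and constant selection bias.}
\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm & Approximation ratio & Iterations\\
\midrule
EAMC \cite{BFQY20} & $\frac12(1-1/e)$ & $\Oh(n^2K_\beta)$\\
\textsc{evo-SMC} \cite{ZBP24} & $1/2$ & $\Oh(n^2K_\beta)$\\
\textsc{st-evo-SMC} \cite{ZBP24} & $1/2$ & $\Oh(nK_\beta)$\\
POMC \cite{QSYT17,LQ25} & $1/2$ & depends on population size\\
EPOL \cite{LQ25} & $0.6174$ & depends on population size\\
Jiang et al.\ \cite{JCZYC26} (not evolutionary) & $1-1/e$ & $\Oh(n^2)$ oracle calls\\
\alg{} (this work) & $1-1/e+\Omega(1/K_\beta)$ & $\Oh(n^2)$\\
\stalg{} (this work) & $1-(1+\nu)/e$ & $\Oh(n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}
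Under a cardinality constraint, evolutionary algorithms are known to achieve $1-1/e$ \cite{FN15,QYZ15}, and Crawford \cite{C21} accelerated them by biased selection. For SMC, non-evolutionary algorithms achieve $1/2-\epsilon$ with a linear number of calls \cite{LFKK22}, and $1-1/e-\epsilon$ with a nearly linear number that is exponential in $1/\epsilon$ \cite{EN19}.

Several of our ingredients are borrowed. Starting from the most valuable optimal element and analyzing the process until an optimal element fails to fit follows \cite{FNS23}. Singleton starts are also used in \cite{LQ25,JCZYC26}, and \cite{JCZYC26} tolerates errors proportional to the value of the starting element. One of our two repairs is the augmentation of Greedy+Max \cite{YZA20}, which also appears in \cite{ZBP24}. Falling thresholds come from \cite{BV14}, and sampling as a substitute for a full greedy scan appears in \cite{MBKVK15}. Time-dependent penalties and repair operators are classical in evolutionary computation \cite{M96}. To our knowledge, the surplus argument and the analysis of the second repair are new.

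\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:main} and~\ref{sec:st} describe and analyze the two algorithms, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} proves an analytic inequality used in Section~\ref{sec:main}.

\section{Preliminaries}
\label{sec:prelim}
Let $|V|=n$ and $f:2^V\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$. We write $S+x=S\cup\{x\}$, $f(x)=f(\{x\})$, $f(B\mid S)=f(S\cup B)-f(S)$ and $a_+=\max\{a,0\}$. Throughout, $f$ is monotone and submodular: $f(x\mid S)\ge f(x\mid S')\ge0$ for $S\subseteq S'$. Costs are positive and $c(S)=\sum_{x\in S}c(x)$.

\begin{problem}[SMC]
Given $f$, $c$ and a budget $\beta>0$, maximize $f(X)$ over the feasible sets, that is, the sets $X\subseteq V$ with $c(X)\le\beta$.
\end{problem}

Elements that cost more than $\beta$ are discarded. We fix an optimal set $O$ and assume $f(O)>0$. Let $K_\beta$ be the largest cardinality of a feasible set, and let $f_{\max}=\max_{x\in V}f(x)$. We use two standard inequalities.

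\begin{lemma}[Chernoff and Ville bounds]
\label{lem:prob}
(a) A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
(b) A nonnegative supermartingale that starts at $1$ ever reaches a level $a>0$ with probability at most $1/a$.
\end{lemma}

\paragraph{Oracles.}
The costs are given explicitly and $f$ is accessed through a value oracle. To set the scale of the prices we use a known estimate \cite{K21,LFKK22}, whose short proof we recall.

\begin{lemma}
\label{lem:est}
With $n$ oracle calls one can compute $M$ such that $f(O)\le M\le8f(O)$.
\end{lemma}
\begin{proof}
Start from $A=\emptyset$, scan $V$, and insert $x$ whenever $f(x\mid A)\ge f(A)c(x)/\beta$. Put $M=2f(A)$ for the final $A$. Each $o\in O\setminus A$ has $f(o\mid A)\le f(A)c(o)/\beta$, so $f(O)\le M$. If $A$ is feasible, then $M\le2f(O)$. Otherwise let $A'$ be the shortest suffix of $A$, in insertion order, of cost at least $\beta$. The rule gives $f(A)-f(A\setminus A')\ge f(A\setminus A')$, and hence $f(A)\le2f(A')$. Since $A'$ consists of one element and a feasible set, $f(A')\le2f(O)$.
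\end{proof}

\section{An Evolutionary Algorithm \alg{}}
\label{sec:main}
Fix $\eta=10^{-5}$ and a lifespan $L=Cn$, where $C=3\cdot10^{15}$.

The population has one individual for each \emph{seed} $Y\subseteq V$ with $|Y|\le1$. An individual has an age in $\{1,\dots,L\}$ and an ordered list of disjoint \emph{blocks}. Its set $S$ is the union of $Y$ and the blocks. Each block stores a \emph{credit}, namely the increase in $f$ that it caused when it was appended. Credits may not exceed the \emph{cap} $v_Y$, where $v_{\{x\}}=f(x)$ and $v_\emptyset=f_{\max}$.

\begin{definition}[Surrogate function]
The price at age $t$ is $\theta_t=8M(L-t+1)/L$. An individual with seed $Y$ and age $t$ compares sets by
\[
F_{Y,t}(S)=(\beta-c(Y))\,f(S)-\theta_t\,c(S).
\]
\end{definition}

\begin{definition}[Windows]
Let $S'\supseteq S$ be an infeasible offspring. A \emph{window} is a union $W$ of consecutive blocks of the parent such that $S'\setminus W$ is feasible. Its credit is the total credit of these blocks. It is \emph{terminal} if it contains the last block.
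\end{definition}

Algorithm~\ref{alg} gives the pseudocode. To \emph{offer} a set means to evaluate it and to store it as $X$ if it is better than the current $X$. Mutation is standard bit mutation restricted to insertions. Windows are chosen from the stored credits, so an iteration makes at most two oracle calls. Initialization makes $\Oh(n)$ calls.

\begin{algorithm}[t]
\caption{\alg{}}
\label{alg}
\KwIn{$f$, $c$, $\beta$, number of iterations $T$}
\KwOut{a feasible set $X$}
compute $M$ by Lemma~\ref{lem:est}, and let $X$ be a best singleton\;
for each seed, create an individual of age $1$ with no blocks\;
\For{$T$ iterations}{
 select an individual uniformly at random; let it have seed $Y$, set $S$ and age $t$\label{line:select}\;
 put each $x\in V\setminus S$ into $B$ independently with probability $1/n$, and let $S'\gets S\cup B$\;
 \uIf{$B\neq\emptyset$ and $c(S')\le\beta$}{
  offer $S'$\;
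  \If{$F_{Y,t}(S')\ge F_{Y,t}(S)$ and $f(B\mid S)\le v_Y$}{append the block $B$ with credit $f(B\mid S)$\;}
 }
 \ElseIf{$c(S')>\beta$ and $c(Y\cup B)\le\beta$}{
  let $W_1$ be the shortest terminal window and $W_2$ a window of least credit\;
  offer $S'\setminus W_1$ and $S'\setminus W_2$\;
 }
 \eIf{$t<L$}{increase the age by $1$\;}{delete all blocks of the individual and reset its age to $1$\;}
}
\end{algorithm}

\begin{theorem}
\label{th:main}
Let $\epsilon\in(0,1)$ and $T\ge2(n+1)L\lceil\ln(2/\epsilon)\rceil$, a bound of order $n^2\log(2/\epsilon)$. With probability at least $1-\epsilon$, Algorithm~\ref{alg} outputs a feasible set $X$ with
\begin{equation}
\label{eq:main}
f(X)\ \ge\ \Big(1-\frac1e\Big)f(O)+\frac{\eta}{e}\max_{o\in O}f(o)\ \ge\ \Big(1-\frac1e+\frac{\eta}{eK_\beta}\Big)f(O).
\end{equation}
The expected number of iterations until (\ref{eq:main}) holds is at most $2(n+1)L=\Oh(n^2)$.
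\end{theorem}

A \emph{life} of an individual consists of the $L$ iterations in which it is selected at ages $1,\dots,L$. We call these iterations its \emph{steps}. A seed $Y$ is \emph{admissible} if $Y\subseteq O$ and $v_Y\ge f(o)$ for all $o\in O$. We study one life with an admissible seed and aim to show $f(X)\ge f(O)-R$, where
\begin{equation}
\label{eq:R}
R=\frac{f(O)-f(Y)+(1-\eta)v_Y}{e}.
\end{equation}
Since $v_Y\ge f(Y)$, we have $R\ge(1-\eta)f(O)/e\ge f(O)/3$. If $Y=O$, the initial $X$ is optimal. So assume $Y\ne O$, which gives $c(Y)<\beta$. We rescale by setting
\[
\hat f=\frac fR,\qquad \hat c=\frac{c}{\beta-c(Y)},\qquad u(S)=\hat f(O)-\hat f(S),\qquad w=\frac{v_Y}{R},\qquad \lambda_t=\frac{\theta_t}{R}.
\]
The aim is now $u(X)\le1$, and the life starts from
\[
r:=u(Y)=e-(1-\eta)w.
\]
We have $\hat c(O\setminus Y)\le1$, and the surrogate test reads $\hat f(B\mid S)\ge\lambda_t\hat c(B)$. By Lemma~\ref{lem:est},
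\begin{equation}
\label{eq:price}
\lambda_1\ge8r,\qquad \delta:=\lambda_t-\lambda_{t+1}=\lambda_L\le192/L.
\end{equation}

\begin{definition}[Good mutation and excess]
Let $P_t$ be the set of the individual just before step $t$. The \emph{excess} of $o\in O\setminus P_t$ is $(\hat f(o\mid P_t)-\lambda_t\hat c(o))_+$, and $E_t$ is the sum of these excesses. The mutation in step $t$ is \emph{good} if $B=\{o\}$ for some $o\in O\setminus P_t$ with positive excess. In that case $J_t$ is the excess of $o$, and otherwise $J_t=0$. A step is \emph{critical} if its mutation is good and its offspring is infeasible.
\end{definition}

By monotonicity and submodularity, $u(S)\le\sum_{o\in O\setminus S}\hat f(o\mid P_t)$ for all $S\supseteq P_t$. Therefore
\begin{equation}
\label{eq:basic}
u(P_t)\le\lambda_t+E_t,\qquad u(P_t+o)\le(1-\hat c(o))\lambda_t+E_t\quad\text{for all }o\in O\setminus Y.
\end{equation}
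The first lemma says that excess cannot persist for long without being collected.

\begin{lemma}
\label{lem:regular}
Call a life \emph{regular} if $\sum_{t\le\tau}E_t\le5n\big(w+\sum_{t\le\tau}J_t\big)$ for all $\tau\le L$. A life is regular with probability at least $1-1/e$.
\end{lemma}
\begin{proof}
Condition on the steps before $t$. For each $o\in O\setminus P_t$, the event $B=\{o\}$ has probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Hence $\E[J_t]\ge E_t/(en)$. Admissibility gives $0\le J_t\le w$. By convexity and $(1-1/e)/e>1/5$,
\[
\E\big[e^{-J_t/w}\big]\le1-(1-1/e)\,\E[J_t]/w\le e^{-E_t/(5nw)}.
\]
Thus $\exp\big(\frac1w\sum_{t\le\tau}(\frac{E_t}{5n}-J_t)\big)$ is a supermartingale in $\tau$. Apply Lemma~\ref{lem:prob}(b) with $a=e$.
\end{proof}

The next lemma turns a bound on accumulated excess into bounds at the steps where blocks are appended.

\begin{lemma}
\label{lem:lag}
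Let $d_1,\dots,d_\tau$ and $j_1,\dots,j_{\tau-1}$ be nonnegative, with $d_1=0$ and $d_{t+1}\le(d_t-j_t)_++\delta$. If $2\delta\sum_td_t\le Q$, then
\[
\max_td_t^2\le Q\qquad\text{and}\qquad\sum_{t<\tau}d_tj_t\le Q/\eta+\eta\sum_{t<\tau}j_t^2.
\]
\end{lemma}
\begin{proof}
Put $d_t'=(d_t-j_t)_+$. Then $d_{t+1}^2-(d_t')^2\le2\delta d_{t+1}$ and $d_t^2-(d_t')^2\ge d_t\min\{d_t,j_t\}$. Telescoping gives $d_i^2+\sum_{t<i}d_t\min\{d_t,j_t\}\le Q$ for every $i\le\tau$. If $d_t\le\eta j_t$, then $d_tj_t\le\eta j_t^2$. Otherwise $d_tj_t\le d_t\min\{d_t,j_t\}/\eta$.
\end{proof}

We also need an inequality that measures the benefit of large steps. It involves only real numbers and is proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:stair}
Let $0<\gamma<1$ and $\gamma\le2w$. Put $r=e-(1-\eta)w$ and $H(a)=\max\{1,(1-\gamma)a,a-w\}$. Suppose that $r=a_0\ge a_1\ge\dots\ge a_q=y\ge1$ and that $a_{i-1}-a_i\ge1-(1-\gamma)y-\gamma\eta$ for $2\le i\le q$. Then
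\[
\sum_{i=1}^q\frac{a_{i-1}-a_i}{H(a_{i-1})}\le1-18\eta w.
\]
\end{lemma}

We can now prove the central lemma.

\begin{lemma}
\label{lem:life}
At the end of a regular life with an admissible seed, $u(X)\le1$.
\end{lemma}
\begin{proof}
Suppose not. Then $u>1$ on $Y$ and on every set offered during the life, and in particular on every $P_t$. From $r>1$ we get $w<2$, so
\begin{equation}
\label{eq:172}
r-1+w=e-1+\eta w<1.72.
\end{equation}
Let $\tau$ be the first critical step, or $\tau=L$ if there is none. Let $B_1,\dots,B_N$ be the blocks appended before step $\tau$, at steps $t_1<\dots<t_N$. Define
\[
S_k=Y\cup B_1\cup\dots\cup B_k,\qquad u_k=u(S_k),\qquad G_k=u_{k-1}-u_k,\qquad\sigma_k=G_k-\lambda_{t_k}\hat c(B_k).
\]
Thus $G_k\le w$ is the rescaled credit of $B_k$, and $\sigma_k\ge0$ is its \emph{surplus}. The total surplus $\sigma=\sum_k\sigma_k$ satisfies $\sigma\le\sum_kG_k<r-1$.

A good mutation in a step $t<\tau$ gives a feasible offspring and passes both tests, so it is appended with surplus $J_t$. Hence $\sum_{t\le\tau}J_t\le\sigma+w$. Regularity, (\ref{eq:price}) and the choice of $L$ give
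\begin{equation}
\label{eq:Q}
2\delta\sum_{t\le\tau}E_t\le\frac{3840n}{L}(\sigma+w)\le Q:=\frac{\eta^2(\sigma+w)}{64}\le\eta^2.
\end{equation}

\begin{claim}
\label{cl:price}
For all $t\le\tau$ we have $\lambda_t\ge u(P_t)-\eta>1-\eta$. Step $\tau$ is critical.
\end{claim}
\begin{proof}
Take $d_t=(u(P_t)-\lambda_t)_+$ and $j_t=0$. By (\ref{eq:price}) and (\ref{eq:basic}), we have $d_1=0$, $d_{t+1}\le d_t+\delta$ and $d_t\le E_t$. Lemma~\ref{lem:lag} and (\ref{eq:Q}) give $d_t\le\eta$. Since $\lambda_L<1-\eta$, it follows that $\tau<L$.
\end{proof}

Let $\{o^*\}$ be the mutation in step $\tau$, and put
\[
\gamma=\hat c(o^*),\qquad y=u_N>1,\qquad m=\hat f(o^*\mid S_N),\qquad h_k=u(S_k+o^*).
\]
The mutation is good and $P_\tau=S_N$, so Claim~\ref{cl:price} gives
\begin{equation}
\label{eq:m}
\gamma(y-\eta)\le m\le w.
\end{equation}
The set $Y+o^*\subseteq O$ is feasible, so both repairs are made in step $\tau$. From now on, windows refer to this step.

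\begin{claim}
\label{cl:repair}
(a) If $S_k+o^*$ is feasible, then $h_k>1$.
(b) Every window has rescaled credit at least $1-(1-\gamma)y-\gamma\eta$.
(c) $\gamma\le2w$ and $(1-\eta)(1-\gamma)>1/8$.
\end{claim}
\begin{proof}
(a) The set $S_k+o^*$ is contained in the offered set $(S_N+o^*)\setminus W_1$.

(b) Let $G$ be the rescaled credit of $W_2$. Reinsert the blocks of $W_2$ into $(S_N+o^*)\setminus W_2$ in their original order. Each $B_k$ is inserted into a superset of $S_{k-1}$, so it gains at most $G_k$. Hence $1<u((S_N+o^*)\setminus W_2)\le y-m+G$. Now use (\ref{eq:m}) and the minimality of $G$.

(c) By (a) with $k=0$, we have $m\le\hat f(o^*\mid Y)=r-h_0<r-1$. Together with $m\le w$ and (\ref{eq:172}), this gives $m<0.86$. Both assertions follow from $\gamma(1-\eta)\le m$.
\end{proof}

Define
\[
\rho(a)=\max\{(1-\gamma)a,\ a-w\},\qquad z_k=\max\{\rho(u_k),\ \min\{1,h_k\}\},
\]
\[
\ell_k=\frac{\hat c(B_k)}{1-\gamma},\qquad\xi_k=\big(z_{k-1}-(1-\gamma)\lambda_{t_k}\big)_+.
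\]
We call $\ell_k$ the \emph{length} of $B_k$. If there were no excess, $B_k$ would gain at least $z_{k-1}$ per unit of length, and $\xi_k$ bounds the shortfall. Directly from the definitions,
\begin{equation}
\label{eq:block}
z_{k-1}\ell_k\le G_k-\sigma_k+\xi_k\ell_k.
\end{equation}

\begin{claim}
\label{cl:error}
$\sum_k\xi_k\ell_k\le\eta(11w+\sigma)$.
\end{claim}
\begin{proof}
By Claims~\ref{cl:price} and~\ref{cl:repair}(c), $\ell_k\le G_k/(\lambda_{t_k}(1-\gamma))\le8G_k$. So it suffices to show $\sum_k\xi_kG_k\le\eta(11w+\sigma)/8$. Note that $(1-\gamma)\lambda_1\ge r$. We split the blocks into two classes.

\smallskip\noindent\textbf{Case 1: $z_{k-1}>\rho(u_{k-1})$.}
Take $d_t=(u(P_t+o^*)-(1-\gamma)\lambda_t)_+$ and $j_t=0$. Then $d_1=0$ and $d_{t+1}\le d_t+\delta$, and $d_t\le E_t$ by (\ref{eq:basic}). Lemma~\ref{lem:lag} gives $d_t\le\eta$. In this case $z_{k-1}\le h_{k-1}$, so $\xi_k\le\eta$. Also $u_{k-1}-w<z_{k-1}\le1$. Since $u_N>1$, the blocks with $u_{k-1}<1+w$ have total gain less than $w$. This class therefore contributes at most $\eta w$.

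\smallskip\noindent\textbf{Case 2: $z_{k-1}=\rho(u_{k-1})$.}
Take $d_t=(\rho(u(P_t))-(1-\gamma)\lambda_t)_+$, so that $d_1=0$ and $\xi_k=d_{t_k}$. We have $d_t\le E_t$ by (\ref{eq:basic}), because $u(P_t)-w\le u(P_t+o^*)$. Put $j_{t_k}=G_k/8$ for all $k\le N$, and $j_t=0$ at the other steps. Both slopes of $\rho$ are at least $1/8$, so $d_{t+1}\le(d_t-j_t)_++\delta$. By Lemma~\ref{lem:lag} and $\sum_kG_k^2\le2w$, this class contributes at most
\[
8\sum_{t<\tau}d_tj_t\le\frac{8Q}{\eta}+\frac\eta8\sum_kG_k^2\le\frac{\eta(\sigma+3w)}{8}.
\]
Adding the two contributions proves the claim.
\end{proof}

We return to the proof of the lemma. Since $S_N+o^*$ is infeasible, $\sum_k\ell_k=1+\Delta$ for some $\Delta>0$. Consecutive blocks form a window exactly when their total length is at least $\Delta$. Partition the list of blocks into \emph{segments} by repeatedly cutting off the shortest suffix of length at least $\Delta$. A nonempty remainder of length less than $\Delta$ becomes the first segment. Then:
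\begin{enumerate}
\item[(i)] every segment except possibly the first is a window;
\item[(ii)] in each segment, the blocks after the first have total length less than $\Delta$;
\item[(iii)] if a segment begins with $B_b$, then $S_{b-1}+o^*$ is feasible.
\end{enumerate}
Let $r=a_0\ge\dots\ge a_q=y$ be the values of $u$ at the segment boundaries, and let $H$ be as in Lemma~\ref{lem:stair}.

Suppose the $i$-th segment is $B_b,\dots,B_{b'}$, and let $D=a_{i-1}-a_i$ be its credit. By (iii) and Claim~\ref{cl:repair}(a), $z_{b-1}=H(a_{i-1})$. Across the segment $u_k$ falls by $D$, and by submodularity $h_k$ falls by at most $D$. As $\rho$ is $1$-Lipschitz, $z_{k-1}\ge z_{b-1}-D$ for $b<k\le b'$. Hence (ii) and (\ref{eq:block}) give
\[
H(a_{i-1})\sum_{k=b}^{b'}\ell_k\ \le\ \sum_{k=b}^{b'}z_{k-1}\ell_k+D\Delta\ \le\ (1+\Delta)D+\sum_{k=b}^{b'}(\xi_k\ell_k-\sigma_k).
\]
Divide by $H(a_{i-1})\in[1,3]$ and sum over the segments. With $Z=\sum_i(a_{i-1}-a_i)/H(a_{i-1})$, Claim~\ref{cl:error} yields
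\[
1+\Delta\ \le\ (1+\Delta)Z+\eta(11w+\sigma)-\sigma/3\ \le\ (1+\Delta)Z+11\eta w.
\]
Thus $Z\ge1-11\eta w$. On the other hand, (i) and Claim~\ref{cl:repair}(b),(c) show that Lemma~\ref{lem:stair} applies, so $Z\le1-18\eta w$. Since $w>0$, this is a contradiction.
\end{proof}

\paragraph{Justification for the approximation ratio.}
Let $s\in O$ maximize $f(s)$. The seed $\{s\}$ is admissible, and (\ref{eq:R}) gives $R=(f(O)-\eta f(s))/e$. So $f(X)\ge f(O)-R$ is the first inequality of (\ref{eq:main}). The second follows from $f(O)\le\sum_{o\in O}f(o)\le K_\beta f(s)$.

\paragraph{Bound on the Number of Iterations.}
We allow an arbitrary selection probability, for use in Section~\ref{sec:st}.

\begin{lemma}
\label{lem:time}
Suppose that each iteration independently selects the individual with admissible seed $Y$ with probability $\pi>0$. Then $f(X)\ge f(O)-R$ holds after at most $2L/\pi$ iterations in expectation. It holds with probability at least $1-\epsilon$ after any $T\ge2L\lceil\ln(2/\epsilon)\rceil/\pi$ iterations.
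\end{lemma}
\begin{proof}
Give each individual its own sequence of random bits for mutation. Its lives are then independent of one another and of the selections. By Lemma~\ref{lem:life}, it suffices to complete one regular life. By Lemma~\ref{lem:regular}, this takes at most $e/(e-1)<2$ lives in expectation, and a life takes $L/\pi$ iterations in expectation.

Let $j=\lceil\ln(2/\epsilon)\rceil$. The first $j$ lives are all irregular with probability at most $e^{-j}\le\epsilon/2$. The number of selections in $T$ iterations is binomial with mean at least $2jL$. By Lemma~\ref{lem:prob}(a), it is below $jL$ with probability at most $e^{-jL/4}\le\epsilon/2$.
\end{proof}

Taking $Y=\{s\}$ and $\pi=1/(n+1)$ completes the proof of Theorem~\ref{th:main}.

\section{Stochastic Evolutionary Algorithm \stalg{}}
\label{sec:st}
A life has only $\Oh(n)$ steps, and the second factor $n$ in Theorem~\ref{th:main} comes from uniform selection. As in \cite{C21,ZBP24}, we can bias the selection toward promising individuals.

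Number the elements so that $f(x_1)\ge\dots\ge f(x_n)$, and list the seeds as $\emptyset,\{x_1\},\dots,\{x_n\}$. The algorithm \stalg{} has a parameter $p\in(0,1)$ and differs from Algorithm~\ref{alg} only in line~\ref{line:select}. With probability $1-p$ it selects uniformly. With probability $p$ it draws a level $b\in\{0,1,2,\dots\}$, where level $b$ has probability $\frac{1}{(b+1)(b+2)}$, and selects uniformly among the first $\min\{2^b,n+1\}$ seeds.

\begin{theorem}
\label{th:st}
Let $\epsilon\in(0,1)$, and let $i^*$ be the least index with $x_{i^*}\in O$. Each of the following holds for \stalg{} with probability at least $1-\epsilon$.
\begin{enumerate}
\item[(a)] After $\Oh(n\log(2/\epsilon)/p)$ iterations, $f(X)\ge(1-1/e)f(O)-f_{\max}/e$.
\item[(b)] After $\Oh\big(n\log(2/\epsilon)\cdot\min\{n/(1-p),\ i^*\log^2(2i^*)/p\}\big)$ iterations, (\ref{eq:main}) holds.
\end{enumerate}
The same iteration bounds hold in expectation without the factor $\log(2/\epsilon)$.
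\end{theorem}
\begin{proof}
(a) The seed $\emptyset$ is admissible and has $R\le(f(O)+f_{\max})/e$. Level $0$ selects it, so $\pi\ge p/2$. Apply Lemma~\ref{lem:time}.

(b) We may take $s=x_{i^*}$. The level $b=\lceil\log_2(i^*+1)\rceil$ covers the seed $\{s\}$ and satisfies $2^b\le2i^*$. Hence Lemma~\ref{lem:time} applies with
\[
\pi\ge\frac{1-p}{n+1}+\frac{p}{2i^*(b+1)(b+2)}.\qedhere
\]
\end{proof}

With $p=1/2$, a single execution meets guarantee (a) after a linear number of expected iterations and the optimal ratio after a quadratic number. If some optimal set contains one of the $\mathrm{polylog}(n)$ most valuable elements, nearly linearly many iterations suffice for the optimal ratio.

\section{Conclusions}
\label{sec:concl}
An evolutionary algorithm with $n+1$ individuals, a falling price and two repair rules attains the optimal ratio for SMC in $\Oh(n^2)$ expected iterations. Our analysis stops at the first critical step and ignores all later progress. This leaves a narrow margin in Lemma~\ref{lem:stair}, which is the main reason for the size of $C$. An analysis that continues past this step might justify a practical lifespan. It would also be interesting to know whether an algorithm of this kind can reach $1-1/e$ without a seed for every element.

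\appendix
\section{Omitted Proofs in Section~\ref{sec:main}}
\label{app}
We prove Lemma~\ref{lem:stair}. Let $Z$ be the sum in its statement. If $w>3/4$, then $e-2<0.96w$, and $H\ge1$ gives
\[
Z\le r-1<1-0.04w+\eta w\le1-18\eta w.
\]
Assume from now on that $w\le3/4$. Put $r_0=e-w>1.968$ and
\[
\varphi_0(a)=\frac1{H(\min\{a,r_0\})},\qquad I=\int_{1+\gamma/2}^{r_0+\gamma/2}\varphi_0(a)\,da+\frac{\gamma^2}{8}.
\]
Since $20\eta=0.0002$, the lemma follows from the next two claims.

\begin{claim}
$Z\le I+2\eta w$.
\end{claim}
\begin{proof}
Let $g=(1-(1-\gamma)y-\gamma\eta)_+$ and $\varphi(a)=1/H(\min\{a,r\})$. The function $\varphi$ is continuous, nonincreasing, and convex between its breakpoints. Its derivative is $-H'/H^2$ below $r$ and $0$ above $r$. As $H\ge1$ is convex with slopes in $[0,1]$, the downward jumps of $\varphi'$ have total size at most $1$. So
\[
\varphi(a)=\chi(a)-\sum_j\omega_j(a-b_j)_+
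\]
for a convex function $\chi$, points $b_j$, and weights $\omega_j\ge0$ with $\sum_j\omega_j\le1$. Applying Jensen's inequality to $\chi$ and integrating the other terms exactly, we get for every $a$
\begin{equation}
\label{eq:mid}
g\,\varphi(a)\le\int_{a-g/2}^{a+g/2}\varphi+\frac12\sum_j\omega_j\Big(\frac g2-|a-b_j|\Big)_+^2.
\end{equation}

Compare the $i$-th term $(a_{i-1}-a_i)\varphi(a_{i-1})$ of $Z$ with the integral of $\varphi$ over $[a_i+g/2,\ a_{i-1}+g/2]$. For $i=1$ the term is at most the integral, since $\varphi\ge\varphi(r)$ everywhere. For $i\ge2$ the interval has length at least $g$. It consists of $[a_{i-1}-g/2,\ a_{i-1}+g/2]$, where (\ref{eq:mid}) applies, and a part on which $\varphi\ge\varphi(a_{i-1})$. The intervals have disjoint interiors, so each $b_j$ causes an error for at most one $i$, of size at most $\omega_jg^2/8$. Therefore
\[
Z\le\int_{y+g/2}^{r+g/2}\varphi+\frac{g^2}{8}.
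\]
From $y\ge1$ we get $g\le\gamma$ and $y+g/2\ge1+\gamma/2-\gamma\eta/2$. Moreover $r=r_0+\eta w$ and $\varphi\le\varphi_0\le1$. Hence $Z\le I+\gamma\eta/2+\eta w\le I+2\eta w$.
\end{proof}

\begin{claim}
$I\le1-0.0002w$.
\end{claim}
\begin{proof}
Put
\[
\alpha=\frac1{1-\gamma},\qquad\kappa=r_0-w=e-2w>1.2,\qquad x=\frac{\gamma}{2\kappa}<0.42,\qquad\zeta=w+\frac\kappa2e^x=\frac e2+\frac\kappa2(e^x-1).
\]
Since $1+x\le e^x<2$, we have $1+\gamma/2\le e/2+\gamma/4\le\zeta\le r_0$. The bound $H(a)\ge a-w$ gives
\begin{equation}
\label{eq:upper}
\int_\zeta^{r_0+\gamma/2}\varphi_0\le\ln\frac{\kappa}{\zeta-w}+\frac{\gamma}{2\kappa}=\ln2.
\end{equation}

\smallskip\noindent\textbf{Case 1: $\gamma\ge0.3$.}
On $[0,0.42]$ we have $e^x-1\le x+0.6x^2$, so $\zeta\le e/2+\gamma/4+\gamma^2/16$. Using $\varphi_0\le1$ below $\zeta$ and (\ref{eq:upper}) above it,
\[
I\le\frac e2+\ln2-1-\frac\gamma4+\frac{3\gamma^2}{16}.
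\]
The right side is convex in $\gamma$ and is below $0.995$ at $\gamma=0.3$ and at $\gamma=1$. So $I<0.995\le1-0.0002w$.

\smallskip\noindent\textbf{Case 2: $\gamma<0.3$ and $w\ge2\gamma$.}
Here $1+\gamma/2\le\alpha\le r_0$. Use $H\ge1$ below $\alpha$ and $H(a)\ge a/\alpha$ above it:
\[
I\le\alpha-1-\frac\gamma2+\alpha\ln\frac{r_0}{\alpha}+\frac{\alpha\gamma}{2r_0}+\frac{\gamma^2}{8}.
\]
With $\ln(1-a)\le-a-a^2/2$ and $\gamma\le w/2$, this gives
\[
(1-\gamma)(I-1)\le\ln\Big(1-\frac we\Big)+\frac\gamma2+\frac{\gamma}{2r_0}+\frac{\gamma^2}{8}
\le-\frac we-\frac{w^2}{2e^2}+\frac w4+\frac{w}{4r_0}+\frac{w^2}{32}.
\]
Substitute $1/r_0=1/e+w/(er_0)$ and use $r_0>1.968$. The right side is then at most $-0.025w+0.011w^2\le-0.016w$. So $I\le1-0.016w$.

\smallskip\noindent\textbf{Case 3: $\gamma<0.3$ and $w<2\gamma$.}
The function $\alpha-\gamma/4$ increases with $\gamma$ and is below $e/2$ at $\gamma=0.3$. Hence $1+\gamma/2\le\alpha\le\zeta$. Use $H\ge1$ below $\alpha$, $H(a)\ge a/\alpha$ on $[\alpha,\zeta]$, and (\ref{eq:upper}):
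\[
I\le\alpha-1-\frac\gamma2+\alpha\ln\frac\zeta\alpha+\ln2+\frac{\gamma^2}{8}.
\]
With $\ln(1-\gamma)\le-\gamma-\gamma^2/2-\gamma^3/3-\gamma^4/4$, this gives
\begin{equation}
\label{eq:case3}
(1-\gamma)(I-1)\le\ln\frac{2\zeta}{e}+\Big(\frac12-\ln2\Big)\gamma+\frac{\gamma^2}{8}-\frac{11\gamma^3}{24}-\frac{\gamma^4}{4}.
\end{equation}
Now $w<0.6$, so $\kappa>1.5$ and $b:=\kappa/e>1/2$. We have $\ln(2\zeta/e)=\Lambda(x)$, where $\Lambda(t)=\ln(1-b+be^t)$. This function satisfies $\Lambda(0)=0$, $\Lambda'(0)=b$ and $\Lambda''=\Lambda'(1-\Lambda')$. For $t\ge0$ we have $\Lambda'(t)\ge b>1/2$, so $\Lambda''(t)\le b(1-b)$. Therefore
\[
\ln\frac{2\zeta}{e}\le bx+\frac{b(1-b)x^2}{2}=\frac{\gamma}{2e}+\frac{w\gamma^2}{4e^2\kappa}\le\frac{\gamma}{2e}+\frac{\gamma^3}{3e^2}.
\]
Since $\frac1{2e}+\frac12-\ln2<-0.0092$ and $\frac{11}{24}-\frac1{3e^2}>0.41$, inequality (\ref{eq:case3}) becomes
\[
(1-\gamma)(I-1)\le\gamma\Big(-0.0092+\frac\gamma8-0.41\gamma^2-\frac{\gamma^3}{4}\Big).
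\]
The tangent at $0.14$ gives $\gamma^3/4\ge0.0147\gamma-0.001372$. So the last bracket is at most
\[
-0.007828+0.1103\gamma-0.41\gamma^2\le-0.007828+\frac{0.1103^2}{1.64}<-0.0004.
\]
Hence $I\le1-0.0004\gamma\le1-0.0002w$.
\end{proof}

\end{document}
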